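\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ac}{\operatorname{absconv}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Dimensionality Reduction by Feature Sampling: Sharp Johnson-Lindenstrauss-type Guarantees for Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the original features must be kept in order to preserve all squared distances among $N$ points within a factor $1\pm\epsilon$. Lim and Durrant showed that $\frac{c^2}{2\epsilon^2}\ln\frac{N^2}{\delta}$ uniformly sampled features suffice with probability $1-\delta$, where $c$ measures the regularity of the data. We prove two optimal forms of this guarantee. For uniform sampling we determine the worst-case dimension up to an additive constant depending only on $c$ and $\epsilon$. There is a phase transition: the union bound over all pairs is tight for $c\ge2$, while for $c<2$ asymptotically half as many features suffice. If the features are instead drawn jointly from a data-dependent law and rescaled, then $O(\min\{N^2,c\epsilon^{-2}\ln(1+\epsilon N/c)\})$ of them suffice with probability one, and for $c\ge6$ and small $\epsilon$ no selection rule does better. In particular $O(N/\epsilon)$ rescaled features suffice for arbitrary data, where spectral sparsification gives $O(N/\epsilon^2)$. The same improvement follows for the dimension needed to embed $N$ points of $\ell_1$ with distortion $1+\epsilon$.
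\end{abstract}

\section{Introduction}
Random projection (RP) and Ho's random subspace method (RS) \cite{ho} both compress data by a random linear map. RP mixes the features, and is justified by the Johnson-Lindenstrauss lemma (JLL) \cite{jl}. RS keeps a subset of the features, so it is cheaper to apply and its output is interpretable. Lim and Durrant \cite{ld} proved a JLL-type guarantee for RS on regular data. They identified sparse data as the difficult case, and proposed looking for better schemes than uniform sampling.

Here we find the limits of both uniform and non-uniform feature sampling. For uniform sampling we determine the worst-case failure probability up to a constant factor. This shows that, on sufficiently regular data, the $\binom N2$ distances behave like only $O(N)$ separate events. We then give a `balanced' sampling scheme. Like RS it is unbiased, but it never fails, it needs no regularity assumption, and its dimension has the best possible order among all ways of selecting and rescaling features.

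\section{Background and Motivation}
We first fix notation and review the known guarantees. Let $\T_N=\{X_u\}_{u=1}^N\subset\R^d$ be a set of $N\ge2$ distinct points, let $\|\cdot\|$ be the Euclidean norm, and put $[d]=\{1,\dots,d\}$. A \emph{secant} of $\T_N$ is a unit vector $y=(X_u-X_v)/\|X_u-X_v\|$. Define
\[
\sigma_i:=\max_{y\text{ a secant}}y_i^2,\qquad \bar c:=\sum_{i=1}^d\sigma_i .
\]
We call $\T_N$ \emph{$c$-regular} if $\sigma_i\le c/d$ for all $i$, in which case $1\le\bar c\le c$. A weight vector $w\in[0,\infty)^d$ is \emph{$\epsilon$-accurate} if, for all $u,v$,
\begin{equation}\label{eq:jl}
(1-\epsilon)\|X_u-X_v\|^2\le\sum_{i=1}^dw_i(X_{ui}-X_{vi})^2\le(1+\epsilon)\|X_u-X_v\|^2 .
\end{equation}
The projection dimension is the number of non-zero weights.

\subsection{Random Subspace Projection (RS)}
RS draws a uniformly random $k$-subset $S\subset[d]$ and takes $w=\frac dk1_S$. The basic bound of \cite{ld} is as follows.

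\begin{proposition}[Lim and Durrant, 2017]\label{prop:ld}
If $\T_N$ is $c$-regular and $k\ge\frac{c^2}{2\epsilon^2}\ln\frac{N^2}\delta$, then RS is $\epsilon$-accurate with probability at least $1-\delta$.
\end{proposition}

In \cite{ld} regularity is assumed of the points, but the proof applies it to their differences, and this is necessary. The points $(1,1,\dots,1)$ and $(-1,1,\dots,1)$ are perfectly regular, yet RS identifies them with probability $1-k/d$.

Standard tail bounds replace $c^2$ by $O(c)$; see Mendelson and Vershynin \cite{mv} and Ailon and Chazelle \cite{ac} for earlier analyses of sampling from flat vectors. The best estimate we know of combines the union bound with the relative entropy form of Hoeffding's inequality \cite{hoeffding}, as refined by Talagrand \cite{talagrand} and Bentkus \cite{bentkus}. Coordinate sampling for the infinite classes arising in compressed sensing is a separate problem, for which see \cite{bik}.

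\subsection{Random Projection and Weighted Selection}
When features may be mixed, $O(\epsilon^{-2}\ln N)$ dimensions suffice \cite{jl}, and Jain \cite{jain} recently obtained the sharp order for all $N$ and $\epsilon$. When features may only be selected and rescaled, three bounds are available:
\begin{itemize}
\item $O(\bar c\,\epsilon^{-2}\ln N)$, by sampling feature $i$ with probability proportional to $\sigma_i$. This is sensitivity sampling \cite{ls}.
\item $O(N/\epsilon^2)$, by the spectral sparsification theorem of Batson, Spielman and Srivastava \cite{bss}.
\item $O(N^2)$ with no error, by Carath\'eodory's theorem, as in Ball \cite{ball}.
\end{itemize}
Newman and Rabinovich \cite{nr} used the second bound to embed any $N$ points of $\ell_1$ in $O(N/\epsilon^2)$ dimensions with distortion $1+\epsilon$. A dependence $1/\epsilon$, with extra logarithmic factors, is known for the related problem of preserving effective resistances in graphs \cite{chu}.

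\subsection{Motivation}
Each of these bounds treats the secants either as $\binom N2$ unrelated vectors or as arbitrary members of an $N$-dimensional subspace. None uses the fact that they are the differences of only $N$ points. Both of our upper bounds come from exploiting that fact.

\section{Theory}
We state our results here and prove them in the Appendix. For $c>1$ and $\epsilon\in(0,1)$ put $p=1/c$ and
\[
I:=\min_{a\in\{(1-\epsilon)p,\,(1+\epsilon)p\},\ a<1}\KL(a\|p),
\qquad
\beta:=\begin{cases}1&\text{if }c<2,\\2&\text{if }c\ge2,\end{cases}
\]
where $\KL(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. Let $F(N,k)$ be the supremum, over all $d\ge k$ and all $c$-regular sets of at most $N$ points in $\R^d$, of the probability that RS is not $\epsilon$-accurate.

\begin{theorem}[Uniform Sampling Bound]\label{thm:unif}
Fix $c>1$ and $\epsilon\in(0,1)$. There are constants $C,C'$, depending only on $c$ and $\epsilon$, such that for all $N\ge2$ and $k\ge1$,
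\begin{equation}\label{eq:F}
\bigl(1+C\Psi^{-1/2}\bigr)^{-2}\le F(N,k)\le C\Psi,
\qquad\text{where }\Psi:=\frac{N^\beta e^{-kI}}{\sqrt k}.
\end{equation}
Consequently, for $\delta\in(0,1/2]$ and
\[
k_*:=\frac1I\Bigl(\ln\frac{N^\beta}{\delta}-\frac12\ln\ln\frac{N^\beta}{\delta}\Bigr),
\]
we have $F(N,k)\le\delta$ if $k\ge k_*+C'$, and $F(N,k)>\delta$ if $k\le k_*-C'$.
\end{theorem}

To go further one must change the sampling law.

\begin{theorem}[Balanced Sampling Bound]\label{thm:bal}
There is an absolute constant $C$ with the following property. For every $\T_N\subset\R^d$ and $\epsilon\in(0,1]$ there is a random $w\in[0,\infty)^d$, with $\E w_i=1$ for all $i$, which is always $\epsilon$-accurate and always has at most
\[
\min\Bigl\{N^2,\ \frac{C\bar c}{\epsilon^2}\ln\Bigl(1+\frac{\epsilon N}{\bar c}\Bigr)\Bigr\}
\]
non-zero entries. The same holds if each entry $X_{ui}$ is a vector in a Hilbert space, with squares read as squared norms.
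\end{theorem}

The bound increases with $\bar c$, so for $c$-regular data we may replace $\bar c$ by $c$. It is then optimal in $N$, $c$ and $\epsilon$ simultaneously.

\begin{theorem}[Lower Bound]\label{thm:low}
There is an absolute constant $\kappa>0$ with the following property. For all $N\ge2$, $c\ge6$ and $0<\epsilon\le1/200$ there is a $c$-regular set of at most $N$ points, in some $\R^d$, for which every $\epsilon$-accurate $w$ has at least
\[
\kappa\min\Bigl\{N^2,\ \frac{c}{\epsilon^2}\ln\Bigl(1+\frac{\epsilon N}{c}\Bigr)\Bigr\}
\]
non-zero entries.
\end{theorem}

\begin{corollary}[to Theorem \ref{thm:bal}]\label{cor}
Let $1\le r\le2$ and $\epsilon\in(0,1]$. For any $N$ points in $\R^d$ there is a $w\in[0,\infty)^d$ with at most $CN/\epsilon$ non-zero entries such that, for all $u,v$,
\[
(1-\epsilon)\|X_u-X_v\|_r^r\le\sum_iw_i|X_{ui}-X_{vi}|^r\le(1+\epsilon)\|X_u-X_v\|_r^r .
\]
\end{corollary}
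\begin{proof}
The real line with metric $|s-t|^{r/2}$ embeds isometrically in Hilbert space \cite{schoenberg}. Apply this embedding to every entry, then use Theorem \ref{thm:bal} and $\ln(1+x)\le x$.
\end{proof}

\emph{Comment on Corollary \ref{cor}.} The case $r=2$ improves the $O(N/\epsilon^2)$ bound from \cite{bss} for pairwise distances, and the case $r=1$ improves the theorem of \cite{nr}. Applying the case $r=2$ to the origin and the normalized points, polarization shows that $O(N/\epsilon)$ features also suffice to preserve all dot products within $\epsilon\|X_u\|\|X_v\|$.

\subsection{Discussion of Bounds}
Pinsker's inequality gives $I\ge2\epsilon^2/c^2$, which is the exponent behind Proposition \ref{prop:ld}, whereas $I\sim\epsilon^2/(2(c-1))$ as $\epsilon\to0$. For small fixed $\epsilon$, the coefficient of $\epsilon^{-2}\ln N$ in the projection dimension is therefore approximately:
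\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $1<c<2$ & $c\ge2$\\\hline
Proposition \ref{prop:ld} & $c^2$ & $c^2$\\\hline
Best single-vector tail and union bound & $4(c-1)$ & $4(c-1)$\\\hline
Theorem \ref{thm:unif} (necessary and sufficient) & $2(c-1)$ & $4(c-1)$\\\hline
\end{tabular}
\end{center}
For $c\ge2$ the upper bound in \eqref{eq:F} already follows from \cite{hoeffding,bentkus}. The new parts of Theorem \ref{thm:unif} are the saving of a factor $N$ in the failure probability for $c<2$, and the matching lower bounds. The theorem concerns the worst case over $d$, so it does not capture the finite population gain, studied in \cite{ld}, that arises when $k$ is comparable to $d$.

Theorem \ref{thm:bal} is never worse in order than any of the three earlier bounds for weighted selection. It gains most on sparse data or at high accuracy. When $\bar c$ is of order $N$ and $\epsilon\ge N^{-1/2}$, it saves a factor $1/\epsilon$ over the best of them. Applying the projection still takes only $k$ multiplications per point. However, choosing $w$ requires the whole dataset, and we make no claim that this takes linear time. The rescaling cannot be omitted: with the common weight $d/k$ and $\epsilon<1$, two points that differ by the indicator of $d/c$ features already force $k\ge c/(1+\epsilon)$.

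\section{Conclusions and Future Work}
We have determined the worst-case dimension of uniform RS up to an additive constant, and that of weighted feature selection up to a constant factor. Three questions remain. We do not know how $F(N,k)$ behaves when $c$ increases to $2$ as $N$ grows. Theorem \ref{thm:low} applies only to feature selection, so general embeddings into $\ell_1$ may need fewer than $N/\epsilon$ dimensions. Finally, a nearly linear time implementation of balanced sampling, with practical constants, would allow an empirical comparison with RS.

\appendix
\section{Proofs of Bounds}
We use three known results.

\begin{lemma}[Hoeffding \cite{hoeffding}, Theorem 4, in vector form]\label{lem:hoeff}
Let $z_1,\dots,z_d$ be vectors, $S$ a uniform $k$-subset of $[d]$, and $i_1,\dots,i_k$ independent and uniform in $[d]$. Then $\E\phi(\sum_{i\in S}z_i)\le\E\phi(\sum_lz_{i_l})$ for every convex $\phi$.
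\end{lemma}
The coupling of \cite{bps} gives the vector form at once. Continue the sequence $(i_l)$ and let $S$ be its first $k$ distinct values. Then $\E[\sum_{l\le k}z_{i_l}\mid S]=\sum_{i\in S}z_i$, and Jensen's inequality applies.

\begin{lemma}[Well-separated pairs; Har-Peled and Mendel \cite{hm}]\label{lem:wspd}
Suppose that every subset of an $N$-point metric space can be split into at most $D$ parts of at most half its diameter. For each $\eta>0$ there are at most $C(D,\eta)N$ pairs of subsets $(A,B)$, each with $\max(\operatorname{diam}A,\operatorname{diam}B)\le\eta\operatorname{dist}(A,B)$, such that any two distinct points lie on opposite sides of some pair.
\end{lemma}

\begin{lemma}[Partial colouring; Lovett and Meka \cite{lm}]\label{lem:lm}
Let $v_j\in\R^n$ and $\lambda_j\ge0$ be finitely many vectors and numbers with $\sum_je^{-\lambda_j^2/16}\le n/16$. There is an $x\in[-1,1]^n$, with at least $n/2$ entries equal to $\pm1$, such that $|\langle x,v_j\rangle|\le\lambda_j\|v_j\|$ for all $j$.
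\end{lemma}
In \cite{lm} these entries are arbitrarily close to $\pm1$, and compactness gives the form above.

\subsection{Proof of Uniform Sampling Bound}
In this subsection $C,\kappa>0$ denote constants that may change from line to line. They depend only on $c$ and $\epsilon$ (in Lemma \ref{lem:cluster}, on $p,a,D$). We first show that a tight cluster of vectors costs no more than a single worst-case vector.

\begin{lemma}\label{lem:cluster}
For $0<p<a<1$ there is an $\eta=\eta(p,a)>0$ with the following property. Let $\cH$ be a finite set of functions $[d]\to[0,1]$, each of mean $p$. Suppose that for each $j\ge0$ it has a partition into at most $D^j$ cells of $\ell_\infty$-diameter at most $\eta2^{-j}$. Then
\[
\Pr\Bigl\{\max_{h\in\cH}\sum_{i\in S}h(i)>ak\Bigr\}\le Ck^{-1/2}e^{-k\KL(a\|p)} .
\]
\end{lemma}
\begin{proof}
\emph{Tilting.} Write $\langle\cdot\rangle$ for the uniform average on $[d]$. Let $\theta=\ln\frac{a(1-p)}{p(1-a)}>0$ and $M_*=1-p+pe^\theta$, so that $M_*e^{-\theta a}=e^{-\KL(a\|p)}$. Choose $g\in\cH$ to maximize $M=\langle e^{\theta g}\rangle$, and put $V=\langle g(1-g)\rangle$. On $[0,1]$ we have $e^{\theta s}\le1+s(e^\theta-1)-\theta^2s(1-s)/2$. Hence
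\begin{equation}\label{eq:M}
M\le M_*e^{-\gamma V},\qquad\gamma:=\theta^2/(2M_*).
\end{equation}
Let $\nu$ be the law on $[d]$ with density $e^{\theta g}/M\in[e^{-\theta},e^\theta]$ relative to the uniform law, and write $\nu f$ for the mean of $f$ under $\nu$.

Let $f=h-g$ with $h\in\cH$. The choice of $g$ gives $\nu e^{\theta f}\le1$, so $\nu f\le0$. Also, pointwise,
\[
(e^{\theta g}-e^{\theta/2})f\le Cg(1-g)-\kappa|f|,
\]
with constants depending only on $\theta$. For $g<1/4$ this follows from $f\ge|f|-2g$. For $g>3/4$ it follows from $f\le2(1-g)-|f|$. Otherwise it follows from $|f|\le1$. Averaging and using $\langle f\rangle=0$ gives $\nu f\le CV-\kappa\,\nu|f|$. A convex combination of our two bounds on $\nu f$ now gives, for some $\alpha=\alpha(p,a)\in(0,1]$,
\begin{equation}\label{eq:drift}
\nu f+\alpha\,\nu|f|\le\gamma V/(4\theta).
\end{equation}

\emph{Chaining.} Let $i_1,\dots,i_n$, where $n\le k$, be independent with law $\nu$, and put $Z=\max_h\sum_l(h-g)(i_l)$. We claim that
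\begin{equation}\label{eq:Z}
\E_\nu e^{2\theta Z}\le Ce^{\gamma kV/2}.
\end{equation}
Let $\pi_jh$ be a fixed minimizer of $\nu|\cdot-g|$ in the level $j$ cell containing $h$. Then $\pi_0h=g$, and $\pi_jh=h$ for large $j$. The links $b=\pi_{j+1}h-\pi_jh$ at level $j$ number at most $D^{2j+1}$. They satisfy $\|b\|_\infty\le s_j:=2\eta2^{-j}$ and $\nu|b|\le2\nu|h-g|$.

Put $\alpha_j=\alpha/(4(j+1)^2)$ and $\lambda_j=\alpha_j/s_j$. Let $\xi_j$ be the maximum over level $j$ links of $\sum_l(b(i_l)-\nu b-\alpha_j\nu|b|)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\nu e^{\lambda_jb}\le\exp(\lambda_j(\nu b+\alpha_j\nu|b|))$. Therefore $\E_\nu e^{\lambda_j\xi_j}\le D^{2j+1}$. As $2\sum_j\alpha_j\le\alpha$, summing the links and using \eqref{eq:drift} gives
\[
Z\le\gamma kV/(4\theta)+\sum_j\xi_j .
\]
Choose $\eta$ so small that $\sum_j2\theta/\lambda_j\le1$. H\"older's inequality bounds $\E_\nu e^{2\theta\sum_j\xi_j}$ by $\prod_jD^{2\theta(2j+1)/\lambda_j}\le C$, which proves \eqref{eq:Z}.

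\emph{The factor $k^{-1/2}$.} For $k$ independent indices let $W=\max_h\sum_lh(i_l)$ and $G=\sum_lg(i_l)$. Split the indices into halves of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and define $Z_1,Z_2$ from these halves as above. Then $W\le G+2\max(Z_1,Z_2)$. Let $Q$ be the largest $\nu$-probability that the sum of $g$ over one half lies in a given interval of length one. We have
\begin{equation}\label{eq:Q}
Qe^{-\gamma kV/2}\le Ck^{-1/2}.
\end{equation}
This is clear if $V\ge p(1-p)/2$. Otherwise $\operatorname{Var}_\nu g\ge e^{-\theta}(p(1-p)-V)\ge\kappa$, and the Berry-Esseen theorem gives $Q\le Ck^{-1/2}$.

Now let the indices be uniform. Change measure to $\nu$ and, in the $r$th term below, condition on the $r$th half. For every real $x$, \eqref{eq:M}, \eqref{eq:Z} and \eqref{eq:Q} give
\begin{align*}
\Pr\{W>x\}&\le M^k\sum_{r=1}^2\E_\nu\bigl[e^{-\theta G}1_{\{G>x-2Z_r\}}\bigr]\\
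&\le\frac{M^kQe^{-\theta x}}{1-e^{-\theta}}\sum_{r=1}^2\E_\nu e^{2\theta Z_r}
\le Ck^{-1/2}M_*^ke^{-\theta x}.
\end{align*}
Integrating over $x\ge ak-1$ yields $\E(W-ak+1)_+\le Ck^{-1/2}e^{-k\KL(a\|p)}$. The quantity $(W-ak+1)_+$ dominates $1_{\{W>ak\}}$ and is a convex function of the vector of sums. Lemma \ref{lem:hoeff} completes the proof.
\end{proof}

\paragraph{Upper bound.} For distinct data points $X,Y$ put
\[
h_{XY}(i)=\frac{d\,(X_i-Y_i)^2}{c\,\|X-Y\|^2}\in[0,1].
\]
This function has mean $p$, and RS fails on the pair exactly when $|\sum_{i\in S}h_{XY}(i)-pk|>\epsilon pk$. Lemma \ref{lem:cluster} controls upward deviations, which are impossible if $(1+\epsilon)p\ge1$. Applied to $1-h$, it also controls downward deviations. For $c\ge2$ we apply it to each pair separately and sum.

Let $c<2$. Choose an integer $t\ge2$ and $\tau>0$ with $\frac{ct(1+\tau)}{2(t-1)}<1$. Plotkin's averaging argument \cite{plotkin} shows that no $t$ data points have all their squared distances in one interval $[\rho,(1+\tau)\rho]$. Indeed, on such points each feature would have squared range at most $c(1+\tau)\rho/d$, and so variance at most a quarter of that. The mean squared difference over distinct pairs is $2t/(t-1)$ times the variance. Summing over the features would give $\rho\le\frac{ct(1+\tau)}{2(t-1)}\rho<\rho$.

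In a subset of diameter $R$, take a maximal $R/4$-separated set. Its squared distances lie in a bounded number of intervals of the above form, so by Ramsey's theorem its size is bounded in terms of $c$. Thus the hypothesis of Lemma \ref{lem:wspd} holds with $D=D(c)$. Apply that lemma with separation parameter $\eta/8$, where $\eta$ is small enough for both uses of Lemma \ref{lem:cluster}.

The vectors $f_{XY}=\sqrt{d/c}\,(X-Y)/\|X-Y\|$ lie in $[-1,1]^d$. Regularity of $X-X'$ and $Y-Y'$ gives
\[
\|h_{XY}-h_{X'Y'}\|_\infty\le2\|f_{XY}-f_{X'Y'}\|_\infty\le\frac{4(\|X-X'\|+\|Y-Y'\|)}{\|X-Y\|}.
\]
For a well-separated pair $(A,B)$, split both $A$ and $B$ by halving diameters $j$ times. This partitions $\{h_{XY}:X\in A,\,Y\in B\}$ into at most $D^{2j}$ cells of diameter at most $\eta2^{-j}$. Lemma \ref{lem:cluster} therefore applies to each of these at most $CN$ families, and $F(N,k)\le C\Psi$.

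\paragraph{Lower bound.} Put $\psi=k^{-1/2}e^{-kI}$, and let $a$ attain the minimum defining $I$. Let $r=\lfloor ak\rfloor+1$ if $a>p$, and $r=\lceil ak\rceil-1$ if $a<p$. Then $0\le r\le k$, $|r-ak|\le1$ and $|r-pk|>\epsilon pk$. By Stirling's formula,
\begin{equation}\label{eq:stir}
\Pr\{\mathrm{Bin}(k,a)=r\}\ge\kappa k^{-1/2},\qquad\Pr\{\mathrm{Bin}(k,p)=r\}\ge\kappa\psi .
\end{equation}

We use binary vectors whose values at a random feature are independent Bernoulli variables. For a rational parameter, such vectors are obtained by listing all binary patterns with suitable multiplicities. As the multiplicities grow, the $k$ sampled features converge in law to independent ones. An irrational parameter is approximated from above. In both constructions below this preserves $c$-regularity and, in the limit, the strict inequality $|r-pk|>\epsilon pk$. Since $F$ is a supremum, we may compute in the limiting model.

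For $c<2$, take $\lfloor N/2\rfloor$ such vectors $Y_u$ with parameter $p$, and the data points $uT\mathbf1$ and $uT\mathbf1+Y_u$. The differences $Y_u$ have regularity $c$. All other differences have regularity at most $((T+1)/(T-1))^2$, which is below $c$ for large $T$. RS fails if any $Y_u$ has exactly $r$ ones in the sample, and these events are independent. Hence $F\ge1-e^{-\kappa\Psi}\ge(1+1/(\kappa\Psi))^{-1}$, which suffices.

For $c\ge2$, choose $q\le1/2$ with $2q(1-q)=p$, and take as data $N$ such vectors with parameter $q$. Every difference has regularity $c$. The projected points are independent strings $\xi_1,\dots,\xi_N$ with law $\mu^k$, where $\mu$ is Bernoulli$(q)$. RS fails if two of them have Hamming distance $r$.

Define a law $\nu$ on $\{0,1\}^2$ by multiplying $\mu\otimes\mu$ by $a/p$ off the diagonal and by $(1-a)/(1-p)$ on it. Let $\nu_1$ be its common marginal and $J=\KL(\nu_1\|\mu)$. As $a\ne p$, the law $\nu$ is not a product. Therefore
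\[
I=\KL(\nu\|\mu\otimes\mu)=2J+\KL(\nu\|\nu_1\otimes\nu_1)>2J .
\]
Fix $J'\in(J,I/2)$, and call a string $\xi$ \emph{typical} if $\nu_1^k(\xi)\le Be^{kJ'}\mu^k(\xi)$, where $B\ge1$. By Hoeffding's inequality, the atypical strings have $\nu_1^k$-probability at most $B^{-\kappa}e^{-\kappa k}$.

Let $E_{uv}$ be the event that $\xi_u$ and $\xi_v$ are typical and at distance $r$. For a large constant $B$, \eqref{eq:stir} shows that this event has $\nu^k$-probability at least $\kappa k^{-1/2}$. On pairs at distance $r$, the ratio of $\nu^k$ to $\mu^k\otimes\mu^k$ is $e^{kI}$ up to constant factors. Hence $\Pr(E_{uv})\ge\kappa\psi$, and for typical $\xi$,
\[
\Pr(E_{uv}\mid\xi_u=\xi)\le Ce^{-kI}\frac{\nu_1^k(\xi)}{\mu^k(\xi)}\le Ce^{-k(I-J')}\le C\sqrt\psi .
\]
Let $U$ count the pairs $u<v$ for which $E_{uv}$ occurs. Events on disjoint pairs are independent, so $\E U\ge\kappa\Psi$ and $\E U^2\le(\E U)^2+(1+C\sqrt\Psi)\E U$. The inequality $\Pr\{U>0\}\ge(\E U)^2/\E U^2$ now gives the lower bound in \eqref{eq:F}.

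Finally, for $\delta\le1/2$, \eqref{eq:F} gives $F\le\delta$ when $\Psi/\delta$ is below a small constant, and $F>\delta$ when it is above a large one. At $k=k_*$ the ratio $\Psi/\delta$ lies between two positive constants, and $\ln\Psi$ decreases in $k$ with slope at least $I$. This proves Theorem \ref{thm:unif}. \qed

\subsection{Proof of Balanced Sampling Bound}
We repeatedly discard a tenth of the features by partial colouring, as Reis and Rothvoss \cite{rr} do for spectral sparsifiers. The main task is to express all secants through a family of small total squared length. For this we adapt the landmarks and bunches of Thorup and Zwick \cite{tz}.

Constants are now absolute. For a finite family of vectors write $M(\cZ)=\sum_{z\in\cZ}\|z\|^2$, and let $\ac\cZ$ be the convex hull of $\cZ\cup(-\cZ)\cup\{0\}$. For vector-valued entries, read $y_iz_i$ below as an inner product; nothing else changes.

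\begin{lemma}\label{lem:land}
For any set of $n\ge2$ points and any $t\ge1$, there are a subset $\cL$ of at most $n/t$ points and sets of secants $\cY,\cB$, with $|\cY|\le n$ and $|\cB|\le4nt$, such that every secant lies in $\pm\cB$ or in
\[
2\ac\cY+3\ac\{\text{secants of }\cL\}.
\]
\end{lemma}
\begin{proof}
Put each point in $\cL$ independently with probability $1/(2t)$. Call an ordered pair of distinct points $(X,Y)$ \emph{close} if $\|X-Y\|<\operatorname{dist}(X,\cL)$, where the distance to the empty set is infinite. The $j$th nearest neighbour of $X$ forms a close pair with it with probability at most $(1-1/(2t))^j$. So the number $n'$ of close pairs has mean at most $2nt$. Fix an outcome with $t|\cL|/n+n'/(4nt)\le1$.

Let $\cB$ consist of the secants of close pairs. Let $\cY$ consist of the secants joining each $X\notin\cL$ to a nearest point $\pi X\in\cL$, if there is one. Suppose that neither $(X,Y)$ nor $(Y,X)$ is close. Then in
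\[
X-Y=(X-\pi X)+(\pi Y-Y)+(\pi X-\pi Y)
\]
the first two terms have length at most $\|X-Y\|$, and so the third has length at most $3\|X-Y\|$.
\end{proof}

\begin{lemma}\label{lem:skel}
For any set of $n$ points there is a finite family $\cZ$ of scalar multiples of secants such that $M(\cZ)\le608n$ and every secant lies in $\ac\cZ$.
\end{lemma}
\begin{proof}
We use induction, the case $n\le1$ being trivial. Apply Lemma \ref{lem:land} with $t=72$, and let $\cZ'$ be the family for $\cL$. Take $\cZ=\cB\cup4\cY\cup6\cZ'$. Its hull contains every secant because $\frac24+\frac36=1$. Moreover $M(\cZ)\le288n+16n+36\cdot608n/72=608n$.
\end{proof}

In particular $\sigma_i\le\sum_{z\in\cZ}z_i^2$, so $\bar c\le608N$.

\begin{lemma}\label{lem:step}
Let $w\ge0$ have $m\ge160\bar c$ non-zero entries. Suppose that $\sum_iw_i\sigma_i=\bar c$, and that $\sum_iw_iy_i^2\le2$ for every secant $y$. Then $w=(w^++w^-)/2$ for some $w^\pm\ge0$, each with at most $0.9m$ non-zero entries, such that $\sum_iw_i^\pm\sigma_i=\bar c$ and, for every secant $y$,
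\[
\Bigl|\sum_i(w_i^\pm-w_i)y_i^2\Bigr|\le C_1\sqrt{\frac{\bar c}m\ln\Bigl(1+\frac{N^2}{\bar cm}\Bigr)} .
\]
\end{lemma}
\begin{proof}
Put $t=N^2/(\bar cm)$ and $\Delta^2=K(\bar c/m)\ln(1+t)$, where $K$ is a large constant. Note that $\Delta^2\ge K\bar c\min(1,t)/(2m)$.

If $t\le1$, let $\cY=\cB=\emptyset$ and take $\cZ$ from Lemma \ref{lem:skel} for $\T_N$. If $t>1$, take $\cL,\cY,\cB$ from Lemma \ref{lem:land} with this $t$, and take $\cZ$ from Lemma \ref{lem:skel} for $\cL$. In both cases every secant lies in $\pm\cB$ or in $5\ac(\cY\cup\cZ)$, and
\begin{equation}\label{eq:mass}
M(\cY)M(\cZ)+M(\cZ)^2\le C\bar cm\min(1,t).
\end{equation}

Call a feature $i$ in the support of $w$ \emph{light} if
\[
w_i\sigma_i\le\frac{6\bar c}m,\qquad
w_i\sum_{y\in\cY}y_i^2\le\frac{12M(\cY)}m,\qquad
w_i\sum_{z\in\cZ}z_i^2\le\frac{12M(\cZ)}m .
\]
By the hypotheses and Markov's inequality, each condition excludes at most $m/6$ features. We can therefore form $n\ge m/5$ disjoint pairs $e=(i,i')$ of light features. For $x\in[-1,1]^n$ set
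\[
w_i^\pm=w_i(1\pm x_e),\qquad w_{i'}^\pm=w_{i'}(1\mp x_e),
\]
and leave the other weights unchanged. Then $\sum_i(w_i^\pm-w_i)y_iz_i=\pm\langle x,v_{yz}\rangle$, where $v_{yz}(e)=w_iy_iz_i-w_{i'}y_{i'}z_{i'}$.

We have $\|v_{yz}\|^2\le2\sum_{i\text{ light}}(w_iy_i^2)(w_iz_i^2)$. Consequently
\begin{align}
\|v_{yz}\|^2&\le24\bar c/m&&\text{for secants }y,z,\label{eq:one}\\
\sum_{y\in\mathcal U,\,z\in\mathcal V}\|v_{yz}\|^2&\le48M(\mathcal U)M(\mathcal V)/m&&\text{for }\mathcal U,\mathcal V\in\{\cY,\cZ\}.\label{eq:all}
\end{align}

We impose the constraints $|\langle x,v_{yz}\rangle|\le\Delta$ for all $y,z\in\cY\cup\cZ$, and for $y=z\in\cB$. In Lemma \ref{lem:lm}, such a constraint contributes $e^{-s}$ to the sum, where $s=\Delta^2/(16\|v_{yz}\|^2)$. Zero vectors are omitted. When $y$ and $z$ are secants, \eqref{eq:one} gives $s\ge(K/384)\ln(1+t)$. There are three kinds of constraint.
\begin{itemize}
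\item Those involving $\cZ$ contribute $O(m/K)$ in total, by $e^{-s}\le1/s$, \eqref{eq:mass} and \eqref{eq:all}.
\item Those from $\cY\times\cY$ occur only if $t>1$. By $e^{-s}\le(2/s)e^{-s/2}$ and \eqref{eq:all}, for $K\ge768$ they contribute at most
\[
\frac{32}{\Delta^2}\cdot\frac{48N^2}m(1+t)^{-K/768}=O(m/K).
\]
\item Those from $\cB$ also occur only if $t>1$. Since $N=\sqrt{t\bar cm}\le m\sqrt t$, they contribute at most $4m(1+t)^{3/2-K/384}$.
\end{itemize}
For large $K$ the total is at most $m/160$. One further constraint, with $\lambda=0$, keeps $\sum_iw_i\sigma_i$ fixed and contributes $1\le m/160$. As $m/80\le n/16$, Lemma \ref{lem:lm} applies.

At least $m/10$ pairs have $x_e=\pm1$, and each of these loses a feature in both $w^+$ and $w^-$. By bilinearity, $|\langle x,v_{yy}\rangle|\le25\Delta$ for every secant $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
Put $R=\epsilon N/\bar c$, $\ell=\ln(1+R)$ and $k=C_0\bar c\,\ell/\epsilon^2$, where $C_0$ is large. Since $R\ge\epsilon/608$, we have $k\ge160\bar c$. Since $\ell\ge R/(1+R)$, we also have
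\[
\ln\Bigl(1+\frac{N^2}{\bar ck}\Bigr)\le\ln\Bigl(1+\frac{R^2}\ell\Bigr)\le2\ell .
\]
Start from $w=\mathbf1$. While $w$ has more than $k$ non-zero entries, replace it by $w^+$ or $w^-$ from Lemma \ref{lem:step} according to a fair coin. The support sizes at these steps exceed $k$, and each is at most $0.9$ times the previous one. So at every stage the accumulated error on any secant is at most
\[
\frac{C_1}{1-\sqrt{0.9}}\sqrt{\frac{2\bar c\,\ell}k}\le20C_1\sqrt{2/C_0}\;\epsilon\le\epsilon .
\]
Thus the hypotheses of Lemma \ref{lem:step} persist, and the final $w$ is $\epsilon$-accurate. The process is a martingale with at most $d$ steps, so $\E w=\mathbf1$.

If $N^2<k$, consider instead the polytope of those $w\ge0$ that satisfy $\sum_iw_i=d$ and \eqref{eq:jl} with $\epsilon=0$. Its vertices have at most $\binom N2+1\le N^2$ non-zero entries. Write $\mathbf1$ as a convex combination of the vertices and sample one accordingly.
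\end{proof}

\subsection{Proof of Lower Bound}
We use a Euclidean section of $\ell_1$ in the manner of Kashin \cite{kashin}, tensored as in Indyk and Szarek \cite{is}. For each integer $q\ge1$ there is a matrix $A\in\{\pm1\}^{n\times q}$, with $n=64q$, such that
\[
\tfrac1n\|Az\|_1\ge\tfrac14\|z\|\qquad\text{for all }z\in\R^q.
\]
To see this, take independent random signs. For unit $z$, Khintchine's inequality gives $\E\frac1n\|Az\|_1\ge1/\sqrt3$. By symmetrization and contraction \cite{lt}, the largest shortfall from this mean over unit $z$ has expectation at most $2\sqrt{q/n}=1/4$.

Apply this property first to the rows of $AZ$ and then, after the triangle inequality, to the columns of $Z$. For every $q\times q$ matrix $Z$ we obtain
\begin{equation}\label{eq:tensor}
\frac1{n^2}\sum_{u,v}|(AZA^T)_{uv}|\ge\frac1{4n}\sum_u\|(AZ)_{u\cdot}\|\ge\frac{\|Z\|_F}{16}\ge\frac1{16q}\sum_{s,t}|Z_{st}| .
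\end{equation}

\paragraph{The data.} Fix integers $b,L\ge1$. A \emph{block} consists of three groups of $n_0$ features: a core, a left pad and a right pad. The core consists of equally many copies of each \emph{type} $(l,s,t)\in[L]\times[q]^2$. A block carries two kinds of point.
\begin{itemize}
\item For $u\in[n]$ and $\theta\in\{\pm1\}^L$, the point $Y_{u\theta}$ equals $\theta_lA_{us}$ on the core, a sign vector on the left pad, and zero on the right pad.
\item For $v\in[n]$, the point $Y'_v$ equals $A_{vt}$ on the core, zero on the left pad, and a sign vector on the right pad.
\end{itemize}
We take the sign vectors on each pad to be pairwise orthogonal. This is possible if $n_0$ is $Lq^2$ times a large power of two. The dataset consists of the origin and $b$ blocks on disjoint sets of features.

It has at most $128qb2^L$ points, and $d=3bn_0$. Every difference of distinct points has entries of size at most $2$ and squared norm at least $2n_0$. So the data are $6b$-regular.

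\paragraph{Many features are needed.} Suppose that $q\le1/(200\epsilon)$ and that $w$ is $\epsilon$-accurate. We claim that $w$ has at least $bLq^2/2$ non-zero entries. Otherwise, in some block at least half of the types receive no weight. In that block, let $(Z_l)_{st}$ be the mean of $w_i-1$ over the copies of type $(l,s,t)$. At least half of these numbers equal $-1$. For $Y=Y_{u\theta}$ and $Y'=Y'_v$ we have
\[
\sum_i(w_i-1)Y_iY'_i=\frac{n_0}{Lq^2}\sum_l\theta_l(AZ_lA^T)_{uv}.
\]
Choose the best signs $\theta$ for each $(u,v)$ and average using \eqref{eq:tensor}. This shows that the right side is at least $n_0/(32q)$ for some $u,v,\theta$. On the other hand, polarization and \eqref{eq:jl} bound the left side by
\[
\tfrac\epsilon2\bigl(\|Y\|^2+\|Y'\|^2+\|Y-Y'\|^2\bigr)\le5\epsilon n_0\le n_0/(40q).
\]
This contradiction proves the claim.

\paragraph{Choice of parameters.} If $N<256$, the theorem is trivial because at least one feature is needed. Otherwise put $N'=N/256$ and
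\[
q=\Bigl\lfloor\min\Bigl\{N',\frac1{200\epsilon}\Bigr\}\Bigr\rfloor,\quad
b=\Bigl\lfloor\min\Bigl\{\frac{N'}q,\frac c6\Bigr\}\Bigr\rfloor,\quad
L=\Bigl\lfloor\log_2\frac{2N'}{qb}\Bigr\rfloor .
\]
These are positive integers, and the data are $c$-regular with at most $N$ points. If $q=\lfloor N'\rfloor$, then $bLq^2=\Omega(N^2)$. Otherwise $q=\Omega(1/\epsilon)$, and there are two cases. If $b=\lfloor N'/q\rfloor$, then $bLq^2=\Omega(N/\epsilon)$, which suffices because $N/\epsilon\ge c\epsilon^{-2}\ln(1+\epsilon N/c)$. If not, then $b=\Omega(c)$. Also $N'/(qb)\ge\max\{1,\epsilon N/c\}$, so $L=\Omega(\ln(1+\epsilon N/c))$. This proves Theorem \ref{thm:low}. \qed

\end{document}
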